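# On the entropy gap in moment-based domain adaptation: sharp rates and an area law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bounds for moment-based domain adaptation contain the entropy gap $\epsilon_m(p)$. This is the information lost when a density $p$ on $[0,1]^N$ is replaced by the maximum entropy density with the same moments up to degree $m$. The classical rates for the gap require a bounded log-density. We remove this requirement in every dimension and show that the gap is governed by the zeros of $p$. Over densities of Hölder smoothness $r$, the sharp rate is $m^{-\min(r,3)}$, so it stops improving at three derivatives. For every almost everywhere positive density with Lipschitz second derivatives, $m^3\epsilon_m(p)$ converges to a universal constant times an explicit weighted area of the zero set. We also determine the exact order of the gap for every analytic density with a zero. Consequences include sharp counts of the moments needed for a given accuracy and a learning bound that requires no smoothness of the target density.

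## 1 Motivation

A classifier is often trained on one distribution and used on another. A common remedy is to learn a representation in which finitely many moments of the two distributions agree [2, 3]. What this guarantees depends on how much of a distribution its moments capture.

Zellinger, Moser and Saminger-Platz [1] measure the part that is not captured by the *entropy gap*
$$\epsilon_m(p)=h_m(p)-h(p).$$
Here $h$ is the differential entropy, and $h_m(p)$ is the largest entropy compatible with the moments of $p$ up to degree $m$. Two densities with equal moments and gaps at most $\epsilon$ are within $\sqrt{8\epsilon}$ in $L^1$. This term enters the learning bounds of [1], where its smallness is an assumption. The first question left open there is how to bound it by smoothness, with the aim of finding how many moments define a smooth distribution to a given accuracy. The gap is also the Kullback–Leibler error of the maximum entropy method, so the question is a basic one about that method.

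If $\log p$ is bounded and has smoothness $r$, the gap is $O(m^{-2r})$ [5]. This excludes every density that vanishes somewhere, such as a feature distribution whose classes are separated. We therefore ask: *how much information do finitely many moments lose about an arbitrary smooth density?*

We give three answers.

1. Over densities of smoothness $r$, the worst gap has order $m^{-\min(r,3)}$ (Theorem 1).
2. For an analytic density with a zero, the gap is comparable to the probability that the density doubles within distance $1/m$ of a random point (Theorem 2).
3. For every almost everywhere positive density with Lipschitz second derivatives,
$$\lim_{m\to\infty}m^3\epsilon_m(p)=\frac{\Lambda}{2}\int_{\{p=0\}}\Delta p\,\Big(\sum_{i=1}^N|n_i|\sqrt{x_i(1-x_i)}\Big)^3d\mathcal H^{N-1}.\tag{1}$$
The integral runs over the interior zeros, $\mathbf n$ is the unit normal, and $\Lambda\in(0,\infty)$ is a universal constant (Theorem 3).

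The area law (1) is our main result. It needs no nondegeneracy of the zeros and no regularity of the zero set.

Section 2 reviews earlier work, Section 3 fixes notation and Section 4 states the problem. Section 5 gives the convergence rates and Section 6 the area law. Section 7 applies them to domain adaptation, and Section 8 contains all proofs.

## 2 Related Work

Mead and Papanicolaou [9] studied the maximum entropy method for the moment problem. Borwein and Lewis [6] proved convergence in entropy and in $L^1$. Rates were obtained by Barron and Sheu [5] for log-densities in a Sobolev space, and by Borwein and Lewis [7] for smooth positive densities. Butucea et al. [10] treat multivariate log-additive models. These rates rest on approximating a bounded log-density. Budišić and Putinar [11] handle singular measures by transforming the moments before maximizing entropy. We know of no earlier sharp rate or limit theorem for smooth densities with zeros.

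The use of the gap to compare distributions with equal moments goes back to Tagliani [12]. In [1] it is combined with the domain adaptation theory of Ben-David et al. [4]. Section 7 follows that route.

Our proofs borrow several ideas.

- Passing from polynomials to band-limited functions at scale $1/m$ belongs to the theory of Bernstein's constant for $|x|$ [13, 14].
- Localizing with peaking factors of degree $o(m)$ is standard for Christoffel functions [15].
- The derivative bounds for nonnegative functions are of the type introduced by Glaeser [16] and Fefferman and Phong [17]; see also [18].
- Lemma 2 is an easy case of the Logvinenko–Sereda inequality [19].
- Reducing an energy to a one-dimensional profile times an area follows the pattern of phase transition problems [22].

## 3 Notations and Preliminaries

All densities are probability densities on $Q=[0,1]^N$, and $N$ is fixed. We write $\mathbb R_m[x]$ for the polynomials of total degree at most $m$. We set $\langle y\rangle=1+|y|$ and $|\xi|_1=\sum_i|\xi_i|$. The symbol $\mathcal H^{N-1}$ denotes Hausdorff measure, which is counting measure for $N=1$. Positive constants $c,C$ never depend on $m$, and $A\asymp B$ means $cB\le A\le CB$.

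### 3.1 Domain Adaptation

Let $p,q$ be the source and target densities, with labeling functions $l_p,l_q:Q\to[0,1]$. For a class $\mathcal F$ of classifiers and $\varphi\in\mathcal F$, one has [4, 1]
$$\mathrm E_q|\varphi-l_q|\le \mathrm E_p|\varphi-l_p|+\|p-q\|_{L^1}+\lambda^*,\tag{2}$$
where $\lambda^*=\inf_{\varphi'\in\mathcal F}(\mathrm E_p|\varphi'-l_p|+\mathrm E_q|\varphi'-l_q|)$.

### 3.2 Maximum Entropy Distributions

Let $h(p)=-\int p\log p$ be finite. Among the densities with the moments of $p$ up to degree $m$, a unique density $p_m^*$ has maximal entropy $h_m(p)$. Its logarithm lies in $\mathbb R_m[x]$. With $D$ the Kullback–Leibler divergence [8, 5],
$$\epsilon_m(p)=D(p\|p_m^*)=\min\{D(p\|\pi):\pi\text{ a density},\ \log\pi\in\mathbb R_m[x]\}.\tag{3}$$

### 3.3 Smoothness and Spectrum

For $r>0$ put $r'=\lceil r\rceil-1$ and
$$\|p\|_r=\max_{|\alpha|\le r'}\|\partial^\alpha p\|_\infty+\max_{|\alpha|=r'}\sup_{x\ne x'}\frac{|\partial^\alpha p(x)-\partial^\alpha p(x')|}{|x-x'|^{r-r'}}.$$
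Thus $\|p\|_3<\infty$ means that $p$ has Lipschitz second derivatives.

We use the Fourier transform $\hat K(\xi)=\int K(y)e^{-i\xi\cdot y}dy$. The *spectrum* of a tempered distribution is the support of its Fourier transform. A *band-limited* function is a real continuous function of polynomial growth with compact spectrum. By the Paley–Wiener theorem it extends to an entire function.

## 4 Formal Problem Statement

In [1], $p$ is called an *$\epsilon$-close maximum entropy density* if $\epsilon_m(p)\le\epsilon$. We want to know which degree $m$ achieves this, both uniformly over $\|p\|_r\le R$ and for an individual density. We impose no lower bound on $p$ and no independence of its coordinates.

The learning bounds of [1] use only univariate moments. For these, the maximum entropy density is the product of the marginal ones [1], so the gap equals
$$\Big(\sum_ih(p_i)-h(p)\Big)+\sum_i\epsilon_m(p_i),$$
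where the $p_i$ are the marginals. The first term does not depend on $m$. Our results for $N=1$ therefore cover that setting too.

## 5 Approach by Convergence Rate Analysis

### 5.1 From Entropy to Approximation

For $a\ge0$ and $u\in\mathbb R$ define
$$\Phi(a,u)=e^u-a-a(u-\log a),\qquad\Phi(0,u)=e^u.$$
This function is continuous, nonnegative and convex in $u$. It vanishes only for $a=e^u$.

We lift the problem to $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ by
$$x_i=\frac{1-\cos\theta_i}{2},\qquad f(\theta)=p(x(\theta)),\qquad w(\theta)=\prod_i\frac{|\sin\theta_i|}{4}.\tag{4}$$
Let $\mathcal T_m$ be the real trigonometric polynomials with frequencies $|k|_1\le m$.

**Lemma 1.** *For every density of finite entropy,*
$$\epsilon_m(p)=\min_{P\in\mathbb R_m[x]}\int_Q\Phi(p,P)\,dx=\min_{P\in\mathcal T_m}\int_{\mathbb T^N}\Phi(f,P)\,w\,d\theta.$$

### 5.2 Convergence for Smooth Densities

If $\|\log p\|_r$ is bounded, Lemma 1 and Jackson's theorem give $\epsilon_m(p)=O(m^{-2r})$ in every dimension. Without positivity, the exponent is halved and then saturates.

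**Theorem 1.** *Let $r>0$. There are constants $c,C,R_0>0$, depending only on $r$ and $N$, such that for all $m\ge1$ and all densities $p$,*
$$\epsilon_m(p)\le C\|p\|_r\,m^{-\min(r,3)}.$$
*Moreover,*
$$\sup_{\|p\|_r\le R_0}\epsilon_m(p)\ge c\,m^{-\min(r,3)}.$$

Fix $R\ge R_0$ and let $\epsilon\to0$. The least degree that makes every density with $\|p\|_r\le R$ an $\epsilon$-close maximum entropy density is then $m\asymp\epsilon^{-1/\min(r,3)}$. This amounts to order $\epsilon^{-N/\min(r,3)}$ moments.

### 5.3 Convergence for Analytic Densities

Call $p$ *root-analytic* if, for some integer $\ell\ge1$, the power $p^\ell$ extends to a real analytic function near $Q$. Examples are analytic densities and products of positive rational powers of absolute values of polynomials. If such a density has no zero in $Q$, then $\log p$ is analytic and the gap decays exponentially.

For the remaining case let $d_*(x,x')=|\theta(x)-\theta(x')|$, where $\theta_i(x)=\arccos(1-2x_i)$. Define
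$$V_p(t)=\Pr_{X\sim p}\Big(\max_{x'\in Q:\ d_*(X,x')\le t}p(x')\ge2p(X)\Big).$$

**Theorem 2.** *Let $p$ be root-analytic with a zero in $Q$. There are a rational $\kappa>0$ and an integer $j\ge0$ such that, as $m\to\infty$,*
$$\epsilon_m(p)\asymp V_p(1/m)\asymp m^{-\kappa}(\log m)^j.$$
*The constants depend on $p$.*

**Example 1.** Write $u_i=x_i-\frac12$ and let $a>0$ be rational. Computing $V_p$ gives the following orders.

| $p$ proportional to | order of $\epsilon_m(p)$ |
|---|---|
| $u_1^2+\dots+u_d^2$ | $m^{-2-d}$ |
| $u_1^2+u_2^4$ | $m^{-7/2}$ |
| $u_1^2+u_2^2u_3^2$ | $m^{-4}\log m$ |
| $x_1^a$ | $m^{-2a-2}$ |
| $\prod_{i<k}\lvert x_i-x_k\rvert^a$, $N\ge2$ | $m^{-a-1}$ |

## 6 Main Result on the Entropy Gap

The constant in the area law is the cost of a single double zero on the line:
$$J(F)=\int_{\mathbb R}\Phi(t^2,F(t))\,dt,\qquad\Lambda=\inf\{J(F):F\text{ band-limited with spectrum in }[-1,1]\}.\tag{5}$$

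For a density with $\|p\|_3<\infty$ let
$$Z(p)=\{x\in(0,1)^N:p(x)=0,\ \nabla^2p(x)\ne0\}.$$
We show in Subsection 8.5 that $Z(p)$ is locally contained in a $C^1$ hypersurface. We also show that $\nabla^2p=\Delta p\,\mathbf n\mathbf n^{\mathrm T}$ at $\mathcal H^{N-1}$-almost every point of $Z(p)$, where $\mathbf n$ is the unit normal. Set
$$\mathcal A(p)=\frac12\int_{Z(p)}\Delta p\,\Big(\sum_i|n_i|\sqrt{x_i(1-x_i)}\Big)^3d\mathcal H^{N-1}.$$

**Theorem 3 (area law).** *We have $0<\Lambda<\infty$. Let $p$ be a density on $[0,1]^N$ with $\|p\|_3<\infty$ and $p>0$ almost everywhere. Then $\mathcal A(p)<\infty$ and*
$$\lim_{m\to\infty}m^3\big(h_m(p)-h(p)\big)=\Lambda\,\mathcal A(p).$$
*In particular, $\epsilon_m(p)=o(m^{-3})$ if and only if $\mathcal H^{N-1}(Z(p))=0$.*

In one dimension the limit is
$$\frac\Lambda2\sum_{z\in(0,1):\,p(z)=0}p''(z)\,\big(z(1-z)\big)^{3/2},$$
and the sum may have infinitely many terms. For the polynomial density $12(x_1-\frac12)^2$, the limit is $\frac32\Lambda$ in every dimension.

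The exponent has a simple reading. Moments of degree $m$ do not resolve a layer of width about $1/m$ around the zero set, and $p$ has size $m^{-2}$ in that layer.

## 7 Application to Unsupervised Domain Adaptation

The gap determines how accurately moments and entropy together define a distribution. Let $\mathcal P_m(p)$ be the set of densities $q$ with the moments of $p$ up to degree $m$ and with $h(q)\ge h(p)$.

**Corollary 1.** *Let $p$ have finite entropy and $\epsilon=\epsilon_m(p)\le\frac12$. The $L^1$-diameter of $\mathcal P_m(p)$ is $\sqrt{8\epsilon}\,(1+O(\epsilon))$, with an absolute implied constant. Under the assumptions of Theorem 3,*
$$m^{3/2}\operatorname{diam}_{L^1}\mathcal P_m(p)\to\sqrt{8\Lambda\mathcal A(p)}.$$
*If in addition $\mathcal A(p)>0$, then $\|p-p_m^*\|_{L^1}\ge c\,m^{-3}/\log m$ for large $m$.*

The last statement shows that the maximum entropy reconstruction converges slowly in $L^1$ as well.

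For the learning bound, let $(1,\boldsymbol\phi)$ be an orthonormal basis of $\mathbb R_m[x]$ in $L^2(Q)$. Let $\widehat{\boldsymbol\mu}_p,\widehat{\boldsymbol\mu}_q$ be the averages of $\boldsymbol\phi$ over samples of size $k$ from $p$ and $q$.

**Corollary 2.** *Let $0<r\le3$, $\|p\|_r\le R$ and $m\ge2$. Let $q$ be any density of finite entropy. With probability at least $1-\beta$, all $\varphi\in\mathcal F$ satisfy*
$$\begin{aligned}\mathrm E_q|\varphi-l_q|\le{}&\mathrm E_p|\varphi-l_p|+\lambda^*+\sqrt{2(h(p)-h(q))_+}+Cm^{-r/2}\\&+C\sqrt{\log m}\,\Big(\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2+\sqrt{\log(4/\beta)/k}\Big)^{1/2},\end{aligned}$$
*where $C=C(r,N,R)$. For $R\ge R_0$ the order of the term $m^{-r/2}$ cannot be improved.*

As in [1], a Vapnik–Chervonenkis bound replaces the source risk by the training error. The source density may vanish, and there is no condition on the sample size or the moment difference. The target density enters only through its entropy, its sample moments and $\lambda^*$. The price, compared with [1], is a square root on the moment and sampling terms.

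## 8 Proofs

### 8.1 Proofs of Subsection 5.1 on Entropy and Approximation

We will use three elementary facts:
$$\Phi(ca,u+\log c)=c\,\Phi(a,u),\qquad\Phi(a,u)\le\frac{(e^u-a)^2}{e^u},\qquad a|u|\le a|\log a|+a+\Phi(a,u).\tag{6}$$
The second follows from $\log v\le v-1$ and the third from $e^v-1-v\ge|v|-1$.

*Proof of Lemma 1.* Minimizing $\int\Phi(p,P+c)$ over $c\in\mathbb R$ gives $D(p\|e^P/\int e^P)$. So (3) yields the first identity.

The substitution (4) maps $w\,d\theta$ to $dx$. It identifies $\mathbb R_m[x]$ with the elements of $\mathcal T_m$ that are even in each variable. Since $f$ and $w$ are even in each variable, averaging $P\in\mathcal T_m$ over sign changes does not increase the integral, by convexity. ∎

### 8.2 Preliminaries from Approximation Theory

We use two published results.

**Remez inequality [20].** If $P\in\mathbb R_m[x]$ and $|P|\le1$ on $Q$ outside a set of measure $v<1$, then
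$$\sup_Q|P|\le T_m\Big(\frac{1+v^{1/N}}{1-v^{1/N}}\Big),$$
where $T_m$ is the Chebyshev polynomial.

**Subanalytic volumes [21].** The volume $V(t)$ of the fibers of a bounded globally subanalytic family of sets is a polynomial in globally subanalytic functions of $t$ and their logarithms. By Puiseux expansion, if $V(t)>0$ for small $t>0$, then $V(t)\sim ct^\kappa|\log t|^j$ as $t\to0$. Here $\kappa$ is rational and $j\ge0$ is an integer.

**Lemma 2 (compactness).** *For every $L>N$ there is $\tau_0\in(0,1)$ with the following property. Let $U_j$ be band-limited, with spectrum in $[-2,2]^N$ and $\int|U_j|\langle y\rangle^{-L}dy<\infty$. Let $E_j$ meet each cube of the unit lattice in measure at most $\tau_0$. If*
$$\sup_j\int_{\mathbb R^N\setminus E_j}|U_j|\langle y\rangle^{-L}dy<\infty,$$
*then a subsequence converges to a band-limited function, locally uniformly and as tempered distributions.*

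*Proof.* Let $U=U_j$. We have $U=U*\psi$ for a fixed Schwartz function with $\hat\psi=1$ near $[-2,2]^N$. Hence, for $k\in\mathbb Z^N$,
$$a_k:=\sup_{k+[0,1]^N}(|U|+|\nabla U|)\le C\int|U(y)|\langle k-y\rangle^{-L-N-1}dy.$$
Using $\langle y\rangle\le\langle k\rangle\langle k-y\rangle$, we get
$$S:=\sum_k\langle k\rangle^{-L}a_k\le C\int|U|\langle y\rangle^{-L}dy<\infty.$$
The part of the last integral over $E_j$ is at most $C\tau_0S$. For small $\tau_0$ it can be absorbed on the left. Thus $|U_j|+|\nabla U_j|\le C\langle y\rangle^L$ uniformly in $j$, and the Arzelà–Ascoli theorem applies. ∎

Call a function $F$ on $\mathbb R$ *admissible* if it is even and continuous and
$$|F(t)-\log(1+t^2)|\le C_F/(1+t^2).$$

**Lemma 3 (profiles).** *The infimum (5) is unchanged if $F$ is required to be admissible, and $0<\Lambda<\infty$. If $F$ is band-limited with spectrum in $[-B,B]$ and $a>0$, then*
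$$\int\Phi(at^2,F(t))\,dt\ge\Lambda aB^{-3}.\tag{7}$$

*Proof.* The function $\tilde F(t)=F(t/B)+\log(B^2/a)$ has spectrum in $[-1,1]$. By (6), $J(\tilde F)=B^3a^{-1}\int\Phi(at^2,F)$. This proves (7).

Let $F_0$ be the convolution of $\log(1+t^2)$ with a real even Schwartz function of integral one and spectrum in $[-1,1]$. The second derivative of $\log(1+t^2)$ is $O(\langle t\rangle^{-2})$, so $F_0$ is admissible. By (6), $\Phi(t^2,F_0)\le C/(1+t^2)$. Hence $\Lambda<\infty$.

Now let $F$ be a competitor in (5). By convexity we may take it even. Choose an even Schwartz function $\chi$ with spectrum in $[-1,1]$ and $0\le\chi\le1=\chi(0)$. The function
$$F_\tau(t)=F_0(t)+\chi(\tau t)\big(F(t)-F_0(t)\big)$$
is admissible and has spectrum in $[-1-\tau,1+\tau]$. By convexity and dominated convergence,
$$J(F_\tau)\le J(F)+\int(1-\chi(\tau t))\,\Phi(t^2,F_0)\,dt\to J(F)\qquad(\tau\to0).$$
Rescaling with $a=1$ and $B=1+\tau$ preserves admissibility and multiplies $J$ by $(1+\tau)^3$. So admissible competitors suffice.

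Finally, suppose admissible competitors satisfy $J(F_j)\to0$. By the third fact in (6), Lemma 2 applies with $L=2$ and $E_j=[-\tau_0,\tau_0]$. A limit $F$ is continuous and has $\Phi(t^2,F(t))=0$ for all $t$. This is impossible at $t=0$, so $\Lambda>0$. ∎

Given $0<\tau\le1$, fix a real even Schwartz function $K$ on $\mathbb R^N$ with $\hat K=1$ near $\{|\xi|_1\le1\}$ and $\hat K=0$ for $|\xi|_1\ge1+\tau$. Then $\int K=1$, and all other moments of $K$ vanish. For bounded periodic $u$ put
$$K_\delta u(\theta)=\int u(\theta+\delta y)K(y)\,dy,\qquad\delta=\frac{1+\tau}{m}.\tag{8}$$
The Fourier coefficients of $K_\delta u$ are $\hat u(k)\hat K(\delta k)$, so $K_\delta u\in\mathcal T_m$.

### 8.3 Proofs of Subsection 5.2 on Smooth Densities

In the next two lemmas, $0<r\le3$ and $0<\delta\le1$, and $f\ge0$ is periodic with $\|f\|_r\le1$. We write $f_{ik}=\partial_i\partial_kf$. Define
$$\eta=\begin{cases}\delta^r,&r\le2,\\ \delta^2\big(b+f^{1-2/r}\big)+\delta^r,&r>2,\end{cases}\qquad b=\frac12\Big(\sum_i|f_{ii}|^{1/2}\Big)^2.$$
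Put $g=f+\eta$ and $s=\eta/g\in(0,1]$. For an admissible $F$, set
$$u=\log\eta+F\big(\sqrt{f/\eta}\big).\tag{9}$$
This regularized logarithm will give the upper bounds in both Theorem 1 and Theorem 3. For $r\le1$ we read $\nabla f$ as $0$.

**Lemma 4.** *With $C=C(r,N,F,K)$ we have $\delta^2|\nabla f|^2\le C\eta g$ and*
$$\Big|u(\theta+\delta y)-\log g(\theta)-\frac{\delta\nabla f(\theta)\cdot y}{g(\theta)}\Big|\le Cs(\theta)\langle y\rangle^9.\tag{10}$$
*Consequently,*
$$|K_\delta u-\log g|\le Cs,\qquad\Phi(f,K_\delta u)\le C\frac{\eta^2}{f+\eta}.\tag{11}$$

*Proof.* Functions without an argument are evaluated at $\theta$. We first show
$$|f(\theta+\delta y)-f-\delta\nabla f\cdot y|\le C\eta\langle y\rangle^3,\qquad\delta^2|\nabla f|^2\le C\eta g,\qquad\eta(\theta+\delta y)\le C\eta\langle y\rangle.\tag{12}$$

*The case $r\le2$.* The first bound is Taylor's formula and the third is trivial. For the second, let $r>1$. Apply
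$$0\le f(\theta+v)\le f+\nabla f\cdot v+C|v|^r$$
with $v$ opposite to $\nabla f$ and $|v|=g^{1/r}$. This gives $|\nabla f|\le Cg^{1-1/r}$. Hence $\delta^2|\nabla f|^2\le Cg^2s^{2/r}\le C\eta g$.

*The case $r>2$.* Put $H=\eta/\delta^2$, and note that $g\le2H^{r/(r-2)}$. We have
$$0\le f(\theta+v)+f(\theta-v)\le2f+v^{\mathrm T}\nabla^2f\,v+C|v|^r.$$
Taking $|v|=f^{1/r}$, or $v\to0$ if $f=0$, gives
$$\nabla^2f\succeq-Cf^{1-2/r}I.\tag{13}$$
The norm of a positive semidefinite matrix is at most its trace, so $\|\nabla^2f\|\le CH$. Therefore
$$|f(\theta+v)-f-\nabla f\cdot v|\le C(H|v|^2+|v|^r),$$
which gives the first bound in (12).

Next take $v$ opposite to $\nabla f$ with $|v|^2=g/H$. Then $|v|^{r-2}\le CH$, and $f(\theta+v)\ge0$ gives $|\nabla f||v|\le Cg$. This is the second bound.

These two bounds imply $f(\theta+\delta y)\le Cg\langle y\rangle^3$, and so $f(\theta+\delta y)^{1-2/r}\le CH\langle y\rangle$. Also $b(\theta+\delta y)\le C(H+|\delta y|^{r-2})\le CH\langle y\rangle$. This proves the third bound.

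*Conclusion.* Let $A=g(\theta+\delta y)/g$. By (12),
$$|A-1-\delta\nabla f\cdot y/g|\le Cs\langle y\rangle^3,\qquad|A-1|\le C\sqrt s\,\langle y\rangle^3.$$
In particular $A\le C\langle y\rangle^3$. Exchanging the two points gives $1/A\le C\langle y\rangle^3$. Hence
$$|\log A-(A-1)|\le(A-1)^2/A\le Cs\langle y\rangle^9,\qquad s(\theta+\delta y)\le Cs\langle y\rangle^4.$$
Admissibility gives $|u-\log g|\le Cs$ everywhere, and (10) follows.

Integrating (10) against the even kernel $K$ gives the first part of (11). So $e^{K_\delta u}=g(1+O(s))$ and $e^{K_\delta u}\ge cg$, while $f=g(1-s)$. By (6), $\Phi(f,K_\delta u)\le Cgs^2$. ∎

**Lemma 5.** *Let $2<r\le3$ and $0<\lambda\le1$, and put $O_\lambda=\{f\le\lambda,\ \max_i|f_{ii}|\le\lambda\}$. Then*
$$\int_{O_\lambda}\frac{\eta^2}{f+\eta}\,d\theta\le C(r,N)\,\delta^r\,\big|\{f\le2\lambda\}\big|.$$

*Proof.* The function $\Theta(a)=a^2/(f+a)$, with $\Theta(0)=0$, is increasing on $[0,\infty)$. It satisfies $\Theta(Ca)\le C^2\Theta(a)$ for $C\ge1$, and $\Theta(a)\le\min(a,a^2/f)$. By (13),
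$$\eta\le C\max\{\delta^r,\ \delta^2f^{1-2/r},\ \delta^2f_{11},\dots,\delta^2f_{NN}\}.$$
Clearly $\Theta(\delta^r)\le\delta^r$. Distinguishing $f\le\delta^r$ from $f>\delta^r$ shows $\Theta(\delta^2f^{1-2/r})\le\delta^r$ as well. It remains to integrate $\Theta(\delta^2f_{ii})$ over the compact set $O_\lambda\cap\{f_{ii}\ge\delta^{r-2}\}$.

Fix all variables except the $i$-th. Around a point of this set with $f_{ii}=a$, take the open interval $I$ of radius $\rho=(a/2)^{1/(r-2)}$. Then $c\delta\le\rho\le\lambda$. On $I$ we have $a/2\le f_{ii}\le3a/2$ and $f\le2\lambda$. If $t_0$ minimizes $f$ on $\bar I$, then $f\ge a(t-t_0)^2/4$ on $I$. Thus
$$\int_I\Theta(\delta^2f_{ii})\,dt\le C\int_{\mathbb R}\frac{\delta^4a}{t^2+\delta^2}\,dt\le C\delta^3\rho^{r-2}\le C\delta^r|I|.$$
The last step uses $r\le3$ and $\rho\ge c\delta$.

A minimal finite subcover by such intervals covers each point at most twice. Summing over it and integrating over the other variables proves the lemma. ∎

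*Proof of Theorem 1.* **Upper bound.** We may assume $r\le3$. We may also assume $m\ge2$, since a constant polynomial handles $m=1$. The lift (4) satisfies $\|f\|_r\le C\|p\|_r$. By the homogeneity in (6), we may rescale so that $\|f\|_r=1$.

Use $K_\delta u$ in Lemma 1, with $\tau=1$ and $F(t)=\log(1+t^2)$. For $r\le2$, (11) bounds the integrand by $C\delta^r$. For $r>2$, apply (11) and Lemma 5 with $\lambda=1$, for which $O_1=\mathbb T^N$.

For later use, note that $\delta^r\le g\le C$. So for $r\le3$ and $\|p\|_r\le R$, we have found $P\in\mathbb R_m[x]$ with
$$\int_Q\Phi(p,P)\le Cm^{-r},\qquad\sup_Q|P|\le C\log m,\qquad C=C(r,N,R).\tag{14}$$

**Lower bound.** For $r\ge3$ take $p=12(x_1-\frac12)^2$. Its gap is positive for every $m$. Theorem 3, whose proof does not use this lower bound, gives the claim.

Let $r<3$. Let $\mathcal L_n$ be the Legendre polynomials on $[-1,1]$, and let $\mathcal I$ denote integration from $-1$. It is classical that
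$$\mathcal I\mathcal L_n=\frac{\mathcal L_{n+1}-\mathcal L_{n-1}}{2n+1},\qquad\|\mathcal L_{n+1}-\mathcal L_{n-1}\|_\infty\le Cn^{-1/2};$$
see [23, §7.33]. Put $n=m+5$ and $\Psi=n^{9/2}\mathcal I^4\mathcal L_n$. Then:

- $\Psi$ is a combination of $\mathcal L_{n-4},\dots,\mathcal L_{n+4}$, so it is orthogonal to all polynomials of degree at most $m$.
- $\|\Psi^{(i)}\|_\infty\le Cn^i$ for $0\le i\le3$, and therefore $\|\Psi\|_r\le Cm^r$.
- $\Psi^2$ is even, and $\int\Psi^2\ge c$ because the coefficient of $\mathcal L_{n+4}$ has order $n^{1/2}$.

Fix a smooth density $q_0$ supported in $[0,\frac12]$. Set
$$q=(1-m^{-r})q_0(x_1)+m^{-r},\qquad\psi=c\,m^{-r}\Psi(2x_1-1),$$
with $c$ so small that $|\psi|\le m^{-r}$. The densities $q\pm\psi$ have the moments of $q$ up to degree $m$. Their Hölder norms are bounded independently of $m$. Since $(1+v)\log(1+v)+(1-v)\log(1-v)\ge v^2$,
$$\epsilon_m(q+\psi)+\epsilon_m(q-\psi)\ge2h(q)-h(q+\psi)-h(q-\psi)\ge\int_{\{x_1>1/2\}}\frac{\psi^2}{q}\ge c\,m^{-r}.\qquad∎$$

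### 8.4 Proofs of Subsection 5.3 on Analytic Densities

Constants may now depend on $p$. For the lift $f$ define
$$M_t(\theta)=\max_{|v|\le t}f(\theta+v),\qquad f_{\theta,t}(y)=\frac{f(\theta+ty)}{M_t(\theta)},\qquad S_t=\{M_t\ge2f\}.$$
Define $W_t$ and $w_{\theta,t}$ from $w$ in the same way. Then $V(t):=V_p(t)=\int_{S_t}fw$.

The number $V(t)$ is the volume under the graph of $p$ over a globally subanalytic family of sets. It is positive, because $S_t$ contains a neighborhood of each zero and $fw>0$ almost everywhere. It tends to $0$ with $t$. Hence $V(t)\sim ct^\kappa|\log t|^j$ with $\kappa>0$. For small $t$ and all $a\ge1$, it follows that
$$V(at)\le Ca^\kappa V(t).\tag{15}$$

**Lemma 6.** *There are an integer $n\ge1$ and constants $t_0,c_1>0$ such that the following hold for all $\theta$ and all $t\le t_0$.*

1. *$|\partial^\alpha(f_{\theta,t}^\ell)(y)|\le C_\alpha\langle y\rangle^n$. Along any sequence $(\theta,t)$ with $t\to0$, a subsequence of $f_{\theta,t}^\ell$ converges locally uniformly to a nonzero polynomial.*
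2. *$c\langle y\rangle^{-n}\le M_t(\theta+ty)/M_t(\theta)\le C\langle y\rangle^n$.*
3. *For each $v>0$ there is $c_v>0$ such that $|\{y\in[0,1]^N:f_{\theta,t}(y)<c_v\}|\le v$ whenever $t\le c_v$.*
4. *If $\theta\notin S_t$, then the closed ball of radius $c_1t$ around $\theta$ misses $S_{c_1t}$, and $|\partial^\alpha\log f_{\theta,t}(y)|\le C_\alpha$ for $|y|\le c_1$.*

*Statements 1–3 also hold for $w$, with $\ell=2$ and the same $n$.*

*Proof.* The analytic function $f^\ell$ has no zero of infinite order. By compactness, $\sum_{|\alpha|<n}|\partial^\alpha f^\ell|\ge c$ for some $n$.

Write $f^\ell(\theta+ty)=T(y)+R(y)$, where $T$ is the Taylor polynomial of degree less than $n$. Then
$$\max_{|y|\le1}|T|\ge ct^{n-1},\qquad|\partial^\alpha R(y)|\le C_\alpha t^n\langle y\rangle^n.$$
So $M_t^\ell=(1+O(t))\max_{|y|\le1}|T|$, and statement 1 follows.

The upper bound in statement 2 follows from statement 1. Exchanging the two points gives the lower bound. If statement 3 failed, statement 1 would produce a nonzero polynomial vanishing on a set of positive measure.

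If $\theta\notin S_t$, then $f_{\theta,t}(0)>\frac12$. By statement 1, for small $c_1$ the ratio $f_{\theta,t}(y)/f_{\theta,t}(0)$ lies in $[\frac34,\frac54]$ for $|y|\le2c_1$. This gives statement 4.

The same argument applies to the analytic function $w^2$, after increasing $n$ if necessary. ∎

*Proof of Theorem 2.* **Upper bound.** Take $\tau=1$ and $\delta=2/m$ in (8). Let $u=\log M_\delta$ on $S_\delta$ and $u=\log f$ elsewhere, and put $P=K_\delta u$.

We have $|u-\log M_\delta|\le\log2$. So Lemma 6(2) gives
$$|u(\theta+\delta y)-\log M_\delta(\theta)|\le C\langle y\rangle.\tag{16}$$
Hence $|P-\log M_\delta|\le C$ and $\Phi(f,P)\le CM_\delta$.

By Lemma 6(3),
$$(M_\delta w)(\theta)\le C\int_{[0,1]^N}(fw)(\theta+\delta y)\,dy.$$
By Lemma 6(4), the $\sqrt N\delta$-neighborhood of $S_\delta$ lies in $S_{\sqrt N\delta/c_1}$. With (15) we obtain
$$\int_{S_\delta}\Phi(f,P)\,w\le CV(\delta).$$

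Now let $\theta\notin S_t$ with $\delta\le t\le t_0$, and fix an integer $L>\kappa$. Let $T$ be the Taylor polynomial of degree less than $L$ of $v\mapsto\log f(\theta+tv)-\log f(\theta)$. Its coefficients are bounded. We claim that
$$|u(\theta+\delta y)-\log f(\theta)-T(\delta y/t)|\le C(\delta/t)^L\langle y\rangle^{2L}.$$
If $\delta\langle y\rangle\le c_1t$, this is Taylor's formula together with Lemma 6(4). Otherwise, the left side is at most $C\langle y\rangle^L$ by (16), and the claim follows again.

Integrating against $K$ removes $T$. Thus $|P-\log f|\le C(\delta/t)^L$ and $\Phi(f,P)\le Cf\,(\delta/t)^L$ outside $S_t$. Summing over $t=2^i\delta$ and using (15) gives
$$\epsilon_m(p)\le CV(\delta)+C\sum_{i\ge0}2^{-iL}V(2^{i+1}\delta)+C\delta^L\le CV(1/m).$$

**Lower bound.** Let $\delta=1/m$, and let $P_m\in\mathcal T_m$ be optimal. Suppose that $\epsilon_m(p)/V(\delta)\to0$ along a subsequence. Put
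$$I_m(\theta)=\int(\Phi(f,P_m)w)(\theta+\delta y)\,\langle y\rangle^{-N-1}dy.$$
Then $\int I_m=C\epsilon_m(p)$, while $\int_{S_\delta}M_\delta W_\delta\ge V(\delta)$. So there are points $z_m\in S_\delta$ with $I_m(z_m)/(M_\delta W_\delta)(z_m)\to0$.

Set $f_m=f_{z_m,\delta}$, $w_m=w_{z_m,\delta}$ and $U_m(y)=P_m(z_m+\delta y)-\log M_\delta(z_m)$. By (6),
$$\int\Phi(f_m,U_m)\,w_m\,\langle y\rangle^{-N-1}dy\to0.\tag{17}$$

Take $\tau_0$ from Lemma 2 for $L=N+1+2n$. By Lemma 6(2) and (3), we have $f_m,w_m\ge c\langle y\rangle^{-n}$ outside a set $E_m$ of measure at most $\tau_0$ in each lattice cube. Outside $E_m$, (6) gives
$$|U_m|\le C\log(2+|y|)+C\langle y\rangle^{2n}\Phi(f_m,U_m)w_m.$$
So Lemma 2 applies.

Along a subsequence, $U_m\to U$, $f_m\to f_\infty$ and $w_m\to w_\infty$ locally uniformly. Here $U$ is band-limited, and $f_\infty^\ell$ and $w_\infty^2$ are nonzero polynomials. By (17) and continuity, $f_\infty=e^U$.

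Since $U$ is entire, the polynomial $f_\infty^\ell=e^{\ell U}$ has no complex zero, so it is constant. But $z_m\in S_\delta$ gives $f_\infty(0)\le\frac12$, whereas $\max_{|y|\le1}f_\infty=1$. This contradiction proves the lower bound. ∎

### 8.5 Proofs of Section 6 on the Area Law

Lemma 3 gives $0<\Lambda<\infty$. The rest of the proof of Theorem 3 has three steps. For $N=1$ all primed variables are absent.

**Step 1: the zero set.** Let $Z_1=\{\theta\in\mathbb T^N:f=0,\ \nabla^2f\ne0\}$. At a point of $Z_1$ the gradient vanishes and the Hessian is positive semidefinite. So some diagonal entry, say $f_{11}$, is positive.

By the implicit function theorem, the point has a box neighborhood $I\times B'$ on which $f_{11}\ge c_0>0$. Moreover, $\partial_1f(X(\theta'),\theta')=0$ for a $C^1$ function $X:B'\to I$. We call such a box a *chart*. With $\gamma(\theta')=f(X(\theta'),\theta')$, we have on the chart
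$$f(\theta)\ge\gamma(\theta')+\frac{c_0}{2}\big(\theta_1-X(\theta')\big)^2.\tag{18}$$

The function $\gamma\ge0$ is $C^2$, since $\nabla\gamma=(\nabla_{\theta'}f)(X(\theta'),\theta')$. Its gradient vanishes on $\{\gamma=0\}$. Hence its Hessian vanishes almost everywhere on that set. Call a zero $z=(X(z'),z')$ *good* if $\nabla^2\gamma(z')=0$.

The matrix $\nabla^2\gamma$ is the Schur complement of $f_{11}$ in $\nabla^2f$. So at a good zero,
$$\nabla^2f(z)=2a\,\nu\nu^{\mathrm T},\qquad a=\tfrac12f_{11}(z),\qquad\nu=(1,-\nabla X(z')).\tag{19}$$
Define a measure on $Z_1$ by
$$d\sigma=\tfrac12(\Delta f)^{-1/2}\Big(\sum_i\sqrt{f_{ii}}\Big)^3d\mathcal H^{N-1}.$$
In a chart, $d\mathcal H^{N-1}=|\nu|\,dz'$, and so
$$d\sigma=a|\nu|_1^3\,dz'=\tfrac12f_{11}^{-1/2}\Big(\sum_i\sqrt{f_{ii}}\Big)^3dz'.\tag{20}$$

The same argument applied to $p$ proves the claims about $Z(p)$ in Section 6. To compare the two coordinate systems, put $\varrho_i=\sqrt{x_i(1-x_i)}$. On $(0,\pi)^N$ we have $dx_i=\varrho_i\,d\theta_i$ and $2^Nw=\prod_i\varrho_i$. At zeros we have $f_{ii}=\varrho_i^2\partial_i^2p$. Therefore
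$$2^Nw\,d\sigma=\tfrac12(\partial_1^2p)^{-1/2}\Big(\sum_i\varrho_i\sqrt{\partial_i^2p}\Big)^3dx'.$$
Now $\partial_i^2p=n_i^2\Delta p$ and $dx'=|n_1|\,d\mathcal H^{N-1}$. Each interior point has $2^N$ preimages, and $w=0$ over the boundary of $Q$. Hence
$$\int w\,d\sigma=\mathcal A(p).\tag{21}$$

**Step 2: the upper limit.** The minimum in Lemma 1 and the measure $\sigma$ are both homogeneous of degree one in $f$. So we may assume $\|f\|_3\le1$.

Fix $\tau$ and an admissible $F$ with spectrum in $[-1,1]$. Let $P=K_\delta u$, with $u$ from (9) and $r=3$. We claim that, for continuous $\zeta\ge0$ compactly supported in a chart,
$$\delta^{-3}\int\zeta\,\Phi(f,P)\,d\theta\to J(F)\int\zeta\,d\sigma.\tag{22}$$

Substitute $\theta=(X(z')+\delta t,z')$. The left side becomes $\iint\zeta\,\delta^{-2}\Phi(f,P)\,dt\,dz'$. On the chart $\eta\asymp\delta^2$, so (11) and (18) give
$$\delta^{-2}\Phi(f,P)\le\frac{C}{1+t^2+\gamma(z')/\delta^2}.$$
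This provides an integrable majorant. It also shows that the integrand tends to $0$ where $\gamma(z')>0$.

At a good zero $z$, (19) gives
$$\delta^{-2}f(z+\delta y)\to a(\nu\cdot y)^2,\qquad\delta^{-2}\eta(z+\delta y)\to b(z)=a|\nu|_1^2.$$
Since $F$ is even,
$$u(z+\delta y)-2\log\delta\to\log b(z)+F(\nu\cdot y/|\nu|_1).$$
By (10), the left side is bounded by $C\langle y\rangle^9$ uniformly in $\delta$. The limit has spectrum in $\{|\xi|_1\le1\}$, so convolution with $K$ leaves it unchanged. Hence $P(z+\delta y)-2\log\delta$ has the same limit. Finally, by (6),
$$\int\Phi\big(at^2,\ \log b(z)+F(t/|\nu|_1)\big)\,dt=a|\nu|_1^3J(F).$$
Dominated convergence and (20) prove (22).

Fix $0<\lambda\le1$. The torus is covered by the interior of $O_\lambda$, the set $\{f>0\}$, and finitely many charts. Take a subordinate continuous partition of unity. On the part supported in $\{f>0\}$, (11) gives $\Phi(f,P)=O(\delta^4)$. Lemma 5 controls the part supported in $O_\lambda$, and (22) controls the charts. Thus
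$$\limsup_m m^3\int\Phi(f,P)\,w\le(1+\tau)^3\Big(J(F)\int w\,d\sigma+C\,\big|\{f\le2\lambda\}\big|\Big),$$
with $C$ independent of $\lambda$.

Since $f>0$ almost everywhere, the last term tends to $0$ with $\lambda$. Now let $\tau\to0$ and $J(F)\to\Lambda$, using Lemma 3. By (21),
$$\limsup_m m^3\epsilon_m(p)\le\Lambda\mathcal A(p).$$

**Step 3: the lower limit.** Let $P_m=\log p_m^*$, viewed also as an element of $\mathcal T_m$.

*A global bound.* By (6), $\int_Qp|P_m|\le C$. Therefore
$$|\{x\in Q:|P_m|>m\}|\le|\{p<m^{-1/2}\}|+Cm^{-1/2}\to0.$$
The Remez inequality gives $\|P_m\|_\infty\le e^{o(m)}$. We can thus choose integers $j_m$ with
$$j_m/m\to0,\qquad j_m/\log(m+\|P_m\|_\infty)\to\infty.\tag{23}$$

*Reduction to a single zero.* Let $\zeta\ge0$ be continuous and compactly supported in a chart. We regard the chart as a subset of $\mathbb R^N$ and extend $\zeta$ by zero. We will prove
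$$\liminf_m m^3\int\zeta\,\Phi(f,P_m)\,d\theta\ge\Lambda\int\zeta\,d\sigma.\tag{24}$$

Fix $\tau>0$. Choose a Schwartz probability density $\omega$ on $\mathbb R^{N-1}$ with spectrum in $\{|\xi'|_1\le\tau\}$. Put $\Omega=\omega+c\langle y'\rangle^{-N}$, with $c>0$ so small that $\int\Omega\le1+\tau$. For $z=(X(z'),z')$ define
$$f_m(y)=m^2f(z+y/m),\qquad U_m(y)=P_m(z+y/m)+2\log m,$$
$$e_m(z')=\int_{\mathbb R^N}\zeta(z+y/m)\,\Phi(f_m,U_m)(y)\,\Omega(y')\,dy.$$
Integrate first in $y_1$, then in $z'$, then in $y'$. By (6) this gives
$$\int_{B'}e_m\,dz'\le(1+\tau)\,m^3\int\zeta\,\Phi(f,P_m)\,d\theta.$$
By Fatou's lemma and (20), inequality (24) follows as $\tau\to0$ once we show
$$\liminf_m e_m(z')\ge(1+\tau)^{-3}\Lambda\,a|\nu|_1^3\,\zeta(z)\tag{25}$$
at every good zero with $\zeta(z)>0$. Fix such a zero. We may pass to a subsequence along which $e_m(z')$ converges to its lower limit, and assume that this limit is finite.

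*Compactness.* Choose $\rho>0$ such that $\zeta\ge\zeta(z)/2$ on the ball of radius $\rho$ around $z$. Set
$$\chi_m(y)=\prod_{i=1}^N\Big(\frac{\sin(y_i/m)}{y_i/m}\Big)^{j_m}.$$
Then $|\chi_m|\le1$ and $\chi_m\to1$ locally uniformly. The bounded function $\chi_mU_m$ has spectrum in $\{|\xi|_1\le1+Nj_m/m\}$.

For $|y|\ge\rho m$ we have $|\chi_m|\le e^{-cj_m}$. By (23), $|\chi_mU_m|\le1$ there for large $m$.

Let $E_m=\{|y|<\rho m:f_m(y)<c_2\}$. By (18), each line in the direction $y_1$ meets $E_m$ in length at most $2\sqrt{2c_2/c_0}$. Choose $c_2>0$ so that this length is at most the constant $\tau_0$ of Lemma 2 for $L=N+1$.

On $\{|y|<\rho m\}\setminus E_m$ we have $c_2\le f_m\le C|y|^2$. So (6) gives
$$|U_m|\le C\log(2+|y|)+C\,\Phi(f_m,U_m).$$
Since $\langle y\rangle^{-N-1}\le C\Omega(y')$ and $e_m(z')$ is bounded, Lemma 2 applies to $\chi_mU_m$.

Along a subsequence, $U_m$ therefore converges locally uniformly to a band-limited $U$ with spectrum in $\{|\xi|_1\le1\}$. By Fatou's lemma,
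$$\lim_m e_m(z')\ge\zeta(z)\int\Phi\big(a(\nu\cdot y)^2,U(y)\big)\,\omega(y')\,dy.\tag{26}$$

*Reduction to one dimension.* Define
$$\tilde U(t,y')=U\big(t+\nabla X(z')\cdot y',\,y'\big),\qquad F(t)=\int\tilde U(t,y')\,\omega(y')\,dy'.$$
The function $F$ is real, continuous and of polynomial growth. By Jensen's inequality, the integral in (26) is at least $\int\Phi(at^2,F(t))\,dt$.

The spectrum of $\tilde U$ consists of points $(\xi_1,\xi'+\xi_1\nabla X(z'))$ with $|\xi|_1\le1$. If the second component lies in the spectrum of $\omega$, then
$$|\xi_1|\,|\nu|_1\le|\xi_1|+|\xi'|_1+\tau\le1+\tau.$$
Put $B=(1+\tau)/|\nu|_1$. If the spectrum of a Schwartz function $\psi$ misses $[-B,B]$, then $\tilde U$ annihilates $\psi(t)\omega(y')$, and so $\int F\psi=0$. Thus $F$ has spectrum in $[-B,B]$. Now (7) gives (25), and (24) follows.

*Summation.* Let $Z'\subset Z_1$ be compact. Choose finitely many continuous $\zeta_i\ge0$, compactly supported in charts, with $\sum_i\zeta_i\le1$ everywhere and equality on $Z'$. Applying (24) to each $\zeta_iw$ gives
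$$\liminf_m m^3\epsilon_m(p)\ge\Lambda\int_{Z'}w\,d\sigma.$$
Exhausting $Z_1$ and using (21), we get $\liminf_m m^3\epsilon_m(p)\ge\Lambda\mathcal A(p)$. The upper bound of Theorem 1 then shows $\mathcal A(p)<\infty$. Together with Step 2, this proves Theorem 3. ∎

### 8.6 Proofs of Section 7 on Domain Adaptation

*Proof of Corollary 1.* Every $q\in\mathcal P_m(p)$ has $D(q\|p_m^*)=h_m(p)-h(q)\le\epsilon$. Pinsker's inequality bounds the diameter by $\sqrt{8\epsilon}$, as in [1].

Conversely, Lyapunov's convexity theorem gives $\varsigma:Q\to\{\pm1\}$ with $\int\varsigma Pp_m^*=0$ for all $P\in\mathbb R_m[x]$. The densities $q_\pm=(1\pm t\varsigma)p_m^*$ have the moments of $p$ and are $2t$ apart. They satisfy
$$h_m(p)-h(q_\pm)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\tfrac12t^2+O(t^4).$$
Choosing $t$ so that this equals $\epsilon$ proves the claims about the diameter.

For the last claim, let $H(v)=-v\log v$, $B=\|p\|_\infty$ and $d=\frac12\|p-p_m^*\|_{L^1}$. Where $p_m^*\ge p$, subadditivity gives $H(p_m^*)-H(p)\le H(p_m^*-p)$. Elsewhere, $H(p_m^*)-H(p)\le(1+\log B)(p-p_m^*)$. By Jensen's inequality, $\epsilon_m(p)\le d\log(eB/d)$. The claim now follows from Theorem 3. ∎

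*Proof of Corollary 2.* Take $P$ from (14) and put $\pi=e^P/\int e^P$. Then $D(p\|\pi)\le Cm^{-r}$ and
$$D(q\|\pi)=D(p\|\pi)+h(p)-h(q)+\int P\,(p-q).$$
The polynomial $P$ does not depend on the samples. By Hoeffding's inequality and the Cauchy–Schwarz inequality, with probability at least $1-\beta$,
$$\Big|\int P\,(p-q)\Big|\le\|P\|_{L^2}\,\|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q\|_2+C\|P\|_\infty\sqrt{\log(4/\beta)/k}.$$
Both norms of $P$ are at most $C\log m$. Inserting $\|p-q\|_{L^1}\le\sqrt{2D(p\|\pi)}+\sqrt{2D(q\|\pi)}$ into (2) gives the bound.

For sharpness, Theorem 1 and Corollary 1 provide $p$ with $\|p\|_r\le R_0$ and $q\in\mathcal P_m(p)$ with $\|p-q\|_{L^1}\ge cm^{-r/2}$. Take $l_p=l_q=0$ and $\mathcal F=\{0,\mathbf 1_{\{q>p\}}\}$. Then $\lambda^*=0$, and the target risk of the second classifier exceeds its source risk by $\frac12\|p-q\|_{L^1}$. The entropy term is zero, and the sample terms vanish as $k\to\infty$. ∎

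## 9 Conclusion and Future Work

The entropy term that [1] assumes to be small can be bounded by smoothness of the density alone. Its worst-case order is $m^{-\min(r,3)}$. For an almost everywhere positive density with Lipschitz second derivatives, the coefficient of $m^{-3}$ is a universal constant times a weighted area of the zero set. For root-analytic densities with a zero, the exact order is given by the mass of the region where the density changes by a fixed factor at scale $1/m$.

Three questions remain. We know no closed form for $\Lambda$. Our constants depend on $N$, and we have not tracked how. Finally, Theorem 3 does not cover densities that vanish on a set of positive measure, although Theorem 1 does. On such a set $\log p_m^*$ can be exponentially large in absolute value. We expect, but have not proved, that the weights $\sqrt{x_i(1-x_i)}$ must then be replaced by quantities determined by the support of $p$.
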